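# How Large Can the Stepsize of SpiderBoost Be? Exact Threshold, Exact Rate and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** SpiderBoost attains the optimal oracle complexity for nonconvex finite sums with a constant stepsize. With epoch length $q$ equal to the batch size $b$, existing analyses allow stepsizes up to about $0.618/L$. We show that the true limit, as the epochs become long, is $4/(3L)$. For a general ratio $q/b$ it is $\min\{2,\,4/\sqrt{1+8q/b}\}/L$. Below this threshold SpiderBoost needs $\mathcal O(\epsilon^{-2})$ iterations, and above it no number of iterations suffices in the worst case. For $q\ge b$ we also find the exact worst-case coefficient of the initial gap at every stepsize below the threshold, and we show that Prox-SpiderBoost has the same threshold. For $q=b$ the best stepsize is $1/L$. Finally, at every constant stepsize below the threshold, the time to reach an approximate stationary point can have a polynomial tail.

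## 1 Introduction

This paper concerns the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{P}$$
with $L$-smooth and possibly nonconvex components. Using the recursive gradient estimator of SARAH [2], SPIDER [3] finds a point with $\mathbb E\|\nabla f(x)\|\le\epsilon$ in $\mathcal O(n+\sqrt n\,\epsilon^{-2})$ stochastic first-order oracle (SFO) calls. Its steps are normalized to length $\mathcal O(\epsilon/L)$. Wang, Ji, Zhou, Liang and Tarokh [1] showed that ordinary steps with stepsize $\eta=1/(2L)$ give the same complexity, and called the method SpiderBoost. This order of complexity is optimal [3, 7].

The larger stepsize is the reason to use SpiderBoost, and it raises three questions. The first is how large it can be. The analysis in [1] requires $\eta L+\eta^2L^2q/b<1$, whereas gradient descent tolerates any $\eta L<2$.

- *We determine the threshold for long epochs. The convergent region is $\eta L<2$ and $\eta^2L^2(q/b+1/8)<2$, up to its boundary. Outside it, the objective can increase from epoch to epoch. At the standard choice $q=b=\sqrt n$, the threshold is $4/(3L)$ for both SpiderBoost and Prox-SpiderBoost.*

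The second question is which stepsize is best. Comparing upper bounds cannot settle this, since they may be loose by different amounts.

- *For $q\ge b$, we compute the sharp coefficient of the initial gap in the bound on $\sum_k\mathbb E\|\nabla f(x_k)\|^2$. For $q=b$, it is uniquely minimized at $\eta=1/L$, outside the previously analyzed range (see Table 1).*

The third question is whether anything is lost by dropping the normalization. SPIDER has a guarantee with logarithmic dependence on the failure probability [3], while the guarantee in [1] is in expectation.

- *We show that SpiderBoost with fixed parameters has no such guarantee. Its worst-case iteration complexity is polynomial in the inverse failure probability, even if the best iterate is returned.*

**Table 1.** Guarantees for $q=b\to\infty$. The coefficient is that of $L\Delta$ in the bound on $\sum_k\mathbb E\|\nabla f(x_k)\|^2$, where $\Delta$ bounds the initial gap.

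| Analysis | Limit on $\eta L$ | Coefficient at $\eta=1/(2L)$ | Best coefficient |
|---|---|---|---|
| Wang et al. [1] | $0.618$ | $40$ | not optimized |
| Nguyen et al. [4] | $0.618$ | $4$ | $3.24$ |
| This work | $4/3$ (sharp) | $\approx2.82$ (sharp) | $2$ (sharp) |

Our bounds also contain a multiple of $\|\nabla f(x_0)\|^2$. Bounding that term by $\|\nabla f(x_0)\|^2\le2L\Delta$ changes our two coefficients to about $3.53$ and $3$.

### 1.1 Related Work

**Stepsizes for recursive estimators.** The closest results are [1] and [4], which have essentially the same stepsize condition. ProxSARAH [5] and PAGE [6] give sufficient conditions for related methods. These analyses bound the curvature of $f$ and the variance of the estimator separately. Our improvement comes from bounding them jointly, using the smoothness of each component assumed in [1]. Peng, Tang and Jia [7] prove the optimal order of SFO complexity under this assumption, which does not determine the stepsize range of a particular method.

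**Exact worst-case analysis.** Exact rates for nonconvex gradient descent were obtained in [9, 10] from the interpolation inequalities of [8]. For $\eta\le1/L$, our coefficient tends to the leading constant of [9] as $q/b\to0$. Taylor and Bach [11] use such inequalities for stochastic methods on convex problems. We borrow two ideas for our lower bound: raising the objective between consecutive iterates, as in the worst cases for gradient descent, and placing noise in fresh coordinates, as Drori and Shamir [12] do for SGD. We also use the extension formula of [13].

**Tail behavior.** Multiplicative noise is known to produce heavy-tailed SGD iterates [14, 15]. High-probability guarantees for normalized variance-reduced methods appear in [3, 16]. Our tail result concerns the running time of a method that converges at the optimal rate in expectation.

## 2 SpiderBoost for Nonconvex Optimization

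### 2.1 SpiderBoost Algorithm

**Algorithm 1 (SpiderBoost [1]).** For $k=0,1,\dots,K-1$:

1. If $q$ divides $k$, set $v_k=\nabla f(x_k)$. Otherwise, draw a batch $S_k$ of $b$ uniform indices with replacement, and set
$$v_k=v_{k-1}+\frac1b\sum_{i\in S_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big).$$
2. Set $x_{k+1}=x_k-\eta v_k$.

The output is $x_\xi$, with $\xi$ uniform on $\{0,\dots,K-1\}$.

**Assumption 1.** Each $f_i$ is $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz. The objective at $x_0$ exceeds its infimum by at most $\Delta$.

We fix $s=\eta L\in(0,2)$ and $\rho>0$, and write $\theta=s^2\rho$. The phrase "for large $q$" refers to any sequence of parameters with $q\to\infty$ and $q/b\to\rho$. How large $q$ must be does not depend on $n$, the dimension, the instance or $K$. Stepsizes with $s\ge2$ already fail when every $f_i(x)$ equals $Lx^2/2$.

### 2.2 Convergence Analysis of SpiderBoost

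The worst case is described by the function
$$\Theta(\lambda)=\int_0^{1-\lambda}\frac{4\,(1-\lambda-\max\{y,s/4\})}{1-4\lambda\max\{y,s/4\}}\,dy,\qquad 0\le\lambda<1-\frac s4 .$$
It decreases continuously from $\Theta(0)=2-s^2/8$ to $0$, and $\Theta(1/2)=1$ (see Appendix A).

**Theorem 1.** *Let Assumption 1 hold. Suppose that $0<\lambda<\min\{1,1/s\}-s/4$ and $\theta<\Theta(\lambda)$. Then, for large $q$ and every $K$,*
$$\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{\Delta}{\lambda\eta}+\frac{\|\nabla f(x_0)\|^2}{4\lambda}.$$

The case $\lambda=1/2$ has a version without asymptotics.

**Theorem 2.** *Let Assumption 1 hold. For all $q$, $b$ and $K$, if $\eta\le1/L$ and $\eta^2L^2(q+2)\le b$, then*
$$\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{2\Delta}{\eta}+\frac{\|\nabla f(x_0)\|^2}2 .$$

For example, $\eta=1/L$, $q=\lceil\sqrt n\rceil$ and $b=q+2$ give $\mathbb E\|\nabla f(x_\xi)\|^2\le3L\Delta/K$, with the optimal SFO complexity.

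### 2.3 Matching Lower Bounds

**Theorem 3.** *Suppose that $0\le\lambda<1-s/4$ and $\theta>\Theta(\lambda)$. There are constants $c,C>0$ such that the following hold for large $q$, all $n\ge qb$ and all $L,\Delta>0$.*

*(a) If $\lambda>0$, there are an instance satisfying Assumption 1 and a horizon $K$ such that*
$$\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\ge\frac{\Delta}{\lambda\eta},\qquad \|\nabla f(x_0)\|^2\le \frac{CL\Delta}q .$$

*(b) If $\lambda=0$, then for every $K$ there is an instance satisfying Assumption 1 such that*
$$\mathbb E\|\nabla f(x_\xi)\|\ge c\sqrt{L\Delta/q}.$$
*Moreover, with probability at least $0.9$, we have $f(x_{mq})-f(x_0)\ge cm\Delta$ for all $m\le K/q$.*

The lower bound in (b) does not decrease with $K$. The dimension of the instance grows with $K$. Together, Theorems 1 and 3 answer the first two questions.

**Corollary 1.** *Let $s^*=\min\{2,4/\sqrt{1+8\rho}\}$, and consider large $q$ and $n\ge qb$.*

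1. *If $s<s^*$, then $\mathcal O(L\Delta\epsilon^{-2})$ iterations ensure $\mathbb E\|\nabla f(x_\xi)\|\le\epsilon$. If $s>s^*$ and $\epsilon$ is small, no number of iterations ensures this on all instances.*
2. *Let $s<s^*$, and suppose that $s\le1$ or $\rho\ge1$. Define $\lambda^*$ by $\Theta(\lambda^*)=\theta$. Then $1/(s\lambda^*)$ is the infimum of the constants $\Gamma$ for which all instances and horizons satisfy*
$$\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le \Gamma L\Delta+\mathcal O(\|\nabla f(x_0)\|^2).$$
3. *This infimum is at least $2\sqrt\rho$, with equality exactly when $\theta=1$.*

A worst-case epoch begins with a short, fast descent that creates estimator error. Above the threshold, that error later carries the iterate uphill, and the movement creates more error. Near the end of the epoch, new error has too little time to act. The smoothness allowance is then better spent on raising the objective between iterates, which produces the term $1/8$.

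## 3 Prox-SpiderBoost for Nonconvex Composite Optimization

Now let the objective be $\Psi=f+h$, where $h$ is proper, closed and convex. Prox-SpiderBoost [1] replaces step 2 of Algorithm 1 by $x_{k+1}=\mathrm{prox}_{\eta h}(x_k-\eta v_k)$. Stationarity is measured by
$$G_\eta(x)=\eta^{-1}\big(x-\mathrm{prox}_{\eta h}(x-\eta\nabla f(x))\big).$$

**Theorem 4.** *Let Assumption 1 hold for $\Psi$. If $s<8/5$ and $\theta<2-s^2/8$, there is a constant $C=C(s,\rho)$ such that, for large $q$ and every $K$,*
$$\sum_{k<K}\mathbb E\|G_\eta(x_k)\|^2\le CL\Delta .$$

Theorem 3 applies with $h=0$. Hence the proximal step leaves the threshold unchanged whenever $s^*\le8/5$, that is, whenever $\rho\ge21/32$.

## 4 The Cost of a Constant Stepsize at High Confidence

Below the threshold, Theorem 1 and Markov's inequality show that the first $tL\Delta\epsilon^{-2}$ iterates contain an $\epsilon$-stationary point with probability $1-\mathcal O(1/t)$. The failure probability cannot decay faster than a power of $t$.

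**Theorem 5.** *For all $s\in(0,2)$ and $\rho>0$ there is $\gamma>0$ with the following property. For large $q$, all $n\ge2$, all $\epsilon$ with $L\Delta\epsilon^{-2}\ge128q$, and all $t\ge2$, some instance of dimension $\mathcal O(\log t)$ satisfies Assumption 1 and*
$$\mathbb P\big(\|\nabla f(x_k)\|>\epsilon\ \text{ for all }k\le tL\Delta\epsilon^{-2}\big)\ge t^{-\gamma}.$$

Thus a single run with failure probability $\delta$ needs $\Omega(\delta^{-1/\gamma}L\Delta\epsilon^{-2})$ iterations for small $\delta$. This includes the parameters proposed in [1]. The reason is that an unlucky batch can multiply the optimality gap by a constant, with a probability that does not depend on the size of the gap. Our exponent $\gamma$ is large and has not been optimized.

## 5 Conclusion

For $q=b$ and long epochs, SpiderBoost converges for $\eta<4/(3L)$, can fail beyond that value, and has its best worst-case coefficient at $\eta=1/L$. Its running time can have a polynomial tail throughout the convergent range. We have not determined the behavior exactly at the threshold, the sharp coefficient when both $s>1$ and $\rho<1$, or the proximal threshold for $\rho<21/32$.

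# Supplementary Materials: Technical Proofs

## A Auxiliary Results and Proof of Corollary 1

A *jet* is a triple $(x,\varphi,g)$ consisting of a point, a value and a gradient. Its *upper quadratic* is
$$Q(y)=\varphi+\langle g,y-x\rangle+\tfrac L2\|y-x\|^2.$$
The *defect* of two jets is $R=\varphi-\varphi'-\frac12\langle g+g',x-x'\rangle$.

**Lemma 1** ([8, 13]). *Any two jets of an $L$-smooth function satisfy*
$$|R|+\frac1{4L}\|g-g'\|^2\le\frac L4\|x-x'\|^2.\tag{1}$$
*Conversely, suppose that every pair in a nonempty family of jets satisfies (1). Then*
$$F=\operatorname{conv}\big(\inf Q+\tfrac L2\|\cdot\|^2\big)-\tfrac L2\|\cdot\|^2$$
*is $L$-smooth and has these jets. Here the infimum is over the family, and $\operatorname{conv}$ is the convex envelope.*

If an $L$-smooth function $B$ lies below all the upper quadratics, then $F\ge B$, because $B+\frac L2\|\cdot\|^2$ is convex.

For $0\le m<1-\lambda$, define
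$$A(m)=1-\lambda-m,\qquad \kappa(m)=\frac{1-2\lambda}{2A(m)},\qquad \alpha(m)=\lambda+A(m)\kappa(m)^2=\frac{1-4\lambda m}{4A(m)}.$$
Then
$$\alpha(m)=\max_{\kappa\in\mathbb R}\big\{\kappa-(1-m)\kappa^2+\lambda(\kappa-1)^2\big\},\qquad \Theta(\lambda)=\int_0^{1-\lambda}\frac{dy}{\alpha(\max\{y,s/4\})},\tag{2}$$
and the maximum is attained at $\kappa(m)$.

By (2), $\alpha$ is nondecreasing in $\lambda$ and $\alpha\ge\max\{\lambda,1/4\}$. Hence $\Theta$ is continuous and strictly decreasing, and
$$\lambda^2\Theta(\lambda)\le\lambda(1-\lambda)\le1/4.\tag{3}$$
Integration gives $\Theta(0)=2-s^2/8$ and $\Theta(1/2)=1$. Since $1/\alpha\le4A/(1-2\lambda)^2$, we have $\Theta(\lambda)\to0$ as $\lambda\uparrow1-s/4$.

**Proof of Corollary 1.** For $s<2$, the condition $s<s^*$ is equivalent to $\theta<\Theta(0)$. Item 1 follows from Theorem 1 with small $\lambda$, the bound $\|\nabla f(x_0)\|^2\le2L\Delta$, and Theorem 3(b).

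For item 2, let $\lambda\uparrow\lambda^*$ in Theorem 1 and $\lambda\downarrow\lambda^*$ in Theorem 3(a). The restriction on $\lambda$ in Theorem 1 is automatic if $s\le1$. If $s>1$ and $\rho\ge1$, then $s<4/3$, and (3) gives $\lambda^*\le1/(2s)<1/s-s/4$.

Item 3 follows from (3), where $\lambda^2\Theta(\lambda)=1/4$ exactly when $\lambda=1/2$. ∎

## B Analysis of SpiderBoost and Prox-SpiderBoost (Proofs of Theorems 1, 2 and 4)

We analyze the proximal method, which includes SpiderBoost as the case $h=0$. Put
$$e_k=v_k-\nabla f(x_k),\qquad u_k=\frac{x_k-x_{k+1}}\eta,\qquad d_k=\nabla f(x_{k+1})-\nabla f(x_k),$$
$$\sigma_k^2=\frac1n\sum_i\|\nabla f_i(x_{k+1})-\nabla f_i(x_k)-d_k\|^2,\qquad \Phi_k=\frac{\Psi(x_k)}\eta+\frac{\|u_k\|^2}4.$$
We have $u_k=v_k+\zeta_{k+1}$ with $\zeta_{k+1}\in\partial h(x_{k+1})$. Let $p_k=\zeta_{k+1}-\zeta_{k+2}$. If $h=0$, then $p_k=0$ and $u_k-e_k=\nabla f(x_k)$.

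Consider one epoch, indexed by $k=0,\dots,q-1$. For $k<q-1$, the increment $e_{k+1}-e_k$ has conditional mean zero and conditional second moment $\sigma_k^2/b$. Therefore
$$\mathbb E\|e_k\|^2=\frac1b\sum_{j<k}\mathbb E\sigma_j^2,\qquad 0\le k<q.\tag{4}$$

### B.1 A One-Step Inequality

**Lemma 2.** *For any $m\ge s/4$, let $c(m)=1/4-m/s^2$. Then*
$$\begin{aligned}\mathbb E\big[\Phi_{k+1}-\Phi_k+\lambda\|u_k-e_k\|^2\big]\le\mathbb E\Big[&-(1-\lambda-m)\|u_k\|^2+(1-2\lambda)\langle e_k,u_k\rangle+\lambda\|e_k\|^2\\&-\frac m{s^2}\sigma_k^2+c(m)\|d_k\|^2-\frac{\|p_k\|^2}4+J_k\Big],\end{aligned}\tag{5}$$
*where $J_k=\sigma_k^2/(4b)$ for $k<q-1$, and $J_k=\frac14\|e_k\|^2-\frac12\langle u_k+d_k,e_k\rangle$ for $k=q-1$.*

*Proof.* Average (1) over the components, and add $h(x_{k+1})-h(x_k)\le-\eta\langle\zeta_{k+1},u_k\rangle$. For $m=s/4$ this gives
$$\frac{\Psi(x_{k+1})-\Psi(x_k)}\eta\le\langle e_k,u_k\rangle-\|u_k\|^2-\frac12\langle d_k,u_k\rangle+m\Big(\|u_k\|^2-\frac{\|d_k\|^2+\sigma_k^2}{s^2}\Big).$$
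The last bracket is nonnegative by smoothness, so the inequality holds for all $m\ge s/4$.

Next, $u_{k+1}+p_k=u_k+d_k+e_{k+1}-e_k$. Monotonicity of $\partial h$ gives $\langle p_k,u_{k+1}\rangle\ge0$, so
$$\|u_{k+1}\|^2+\|p_k\|^2\le\|u_k+d_k+e_{k+1}-e_k\|^2.$$
The right side has expectation $\mathbb E[\|u_k+d_k\|^2+4J_k]$, where we use $e_q=0$ at the last step. Adding one quarter of this inequality to the first one proves (5). ∎

### B.2 Proof of Theorem 2

Take $\lambda=1/2$. For $k<q-1$, use $m=1/2$. Since $s\le1$, the right side of (5) is at most
$$\mathbb E\Big[\frac{\|e_k\|^2}2-\frac{\sigma_k^2}{2s^2}+\frac{\sigma_k^2}{4b}\Big].$$
For $k=q-1$, use $m=3/8$. The right side is then at most
$$\mathbb E\Big[-\frac{\|u_k\|^2+\|d_k\|^2}8-\frac{\langle u_k+d_k,e_k\rangle}2+\frac34\|e_k\|^2\Big]\le\frac74\mathbb E\|e_k\|^2.$$
Sum over the epoch and apply (4). For $j<q-1$, the coefficient of $\mathbb E\sigma_j^2$ is at most $(q+2)/(2b)-1/(2s^2)\le0$. Summing over epochs and using $\Phi_k\ge\inf f/\eta$ proves the theorem. ∎

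### B.3 Proofs of Theorems 1 and 4

For Theorem 4, choose $\lambda>0$ small enough to satisfy the hypotheses of Theorem 1 and $\lambda<2-5s/4$.

**Step 1: choice of the multiplier.** There is a continuous function $m:[0,1]\to[s/4,1-\lambda)$ such that
$$m(t)>\theta\int_t^1\alpha(m(t'))\,dt'\ \text{ for all }t,\qquad m(t)\ge s^2/4\ \text{ near }t=1.\tag{6}$$
To construct it, take $\theta'\in(\theta,\Theta(\lambda))$ and solve $-\dot y=\theta'\alpha(\max\{y,s/4\})$ with $y(1)=0$. By separation of variables and (2), the solution exists on $[0,1]$ and stays below $1-\lambda$. The function $m=\max\{y,s/4\}$ satisfies the first condition, whose right side equals $(\theta/\theta')y(t)$.

If $s\le1$, the second condition also holds. If $s>1$, then $s^2/4<1-\lambda$, and we raise $m$ continuously to $s^2/4$ near $t=1$. Doing so on a sufficiently short interval preserves the first condition.

**Step 2: the change in the gradient.** Apply Lemma 2 with $m_k=m(k/q)$, and write $A_k,\kappa_k,\alpha_k,c_k$ for the corresponding values. With $w_k=u_k-\kappa_ke_k$, the first three terms on the right of (5) equal $-A_k\|w_k\|^2+\alpha_k\|e_k\|^2$.

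Let $c^+=\max\{c,0\}$. Define $\tilde c=c^+$ for Theorem 1 and $\tilde c=c^+/(1-4c^+)$ for Theorem 4. We claim that
$$4\tilde c(m)<A(m)\qquad\text{for } s/4\le m<1-\lambda.\tag{7}$$
Only the case $m<s^2/4$ needs checking. In the two settings we have, respectively,
$$A-4\tilde c=m\Big(\frac4{s^2}-1\Big)-\lambda\ge\frac1s-\frac s4-\lambda>0,$$
$$A-4\tilde c=2-\lambda-m-\frac{s^2}{4m}\ge2-\lambda-\frac{5s}4>0.$$

For $k<q-1$, put $D_k=w_{k+1}-w_k+(\kappa_{k+1}-\kappa_k)e_{k+1}$. Then
$$D_k+p_k=d_k+(1-\kappa_k)(e_{k+1}-e_k),$$
so $\mathbb E\|d_k\|^2\le\mathbb E\|D_k+p_k\|^2$. Use $p_k=0$ in the smooth case, and maximize over $p_k$ in the proximal case. This gives
$$\begin{aligned}\mathbb E\big[c_k\|d_k\|^2-\tfrac14\|p_k\|^2\big]&\le\tilde c_k\mathbb E\|D_k\|^2\\&\le(2\tilde c_k+o(1))\,\mathbb E\big[\|w_k\|^2+\|w_{k+1}\|^2\big]+o(1)\,\mathbb E\|e_{k+1}\|^2.\end{aligned}$$
The $o(1)$ terms come only from $\max_k|\kappa_{k+1}-\kappa_k|\to0$.

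At the last step, $c_{q-1}\le0$ by (6). Also $\|d_k\|\le s\|u_k\|$, so for any fixed $\iota>0$,
$$J_{q-1}\le\iota\|w_{q-1}\|^2+C_\iota\|e_{q-1}\|^2.$$

**Step 3: summation.** Sum (5) over the epoch. By (7) and compactness, every $\mathbb E\|w_k\|^2$ has a negative coefficient when $\iota$ is small and $q$ is large. By (4), the remaining terms are at most
$$\sum_{j<q}\Big(\rho\int_{j/q}^1\alpha(m(t))\,dt-\frac{m(j/q)}{s^2}+o(1)\Big)\mathbb E\sigma_j^2.$$
By (6), these coefficients are all at most some fixed $-\iota'<0$. Summing over epochs, we obtain
$$\lambda\sum_k\mathbb E\|u_k-e_k\|^2+\iota'\sum_k\mathbb E\sigma_k^2\le\frac\Delta\eta+\frac{\|u_0\|^2}4.\tag{8}$$
For $h=0$ this proves Theorem 1.

For Theorem 4, nonexpansiveness of the proximal map gives $\|G_\eta(x_k)\|\le\|u_k-e_k\|+2\|e_k\|$. Equation (4) gives $\sum_k\mathbb E\|e_k\|^2\le(q/b)\sum_k\mathbb E\sigma_k^2$. The first step uses the exact gradient, so $\eta(1-s/2)\|u_0\|^2\le\Delta$. Combining these three bounds with (8) completes the proof. ∎

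## C Worst-Case Instances (Proof of Theorem 3)

Multiplying the objective by $\eta$ lets us assume that $\eta=1$ and $L=s$. The rescaling $f\mapsto r^2f(\cdot/r)$ preserves smoothness and multiplies trajectories by $r$. It therefore suffices to treat one convenient value of $\Delta$.

We first explain how to combine instances. We then design one epoch in continuous time and realize it by smooth functions.

### C.1 Combining Instances

A *module* consists of $s$-smooth functions $F_1,\dots,F_n$ and auxiliary $s$-smooth functions $B_1,\dots,B_n$ with $\sum_iB_i=0$. Its *floor* at $x$ is
$$\beta(x)=\min_i\inf_y\{Q_{i,x}(y)-B_i(y)\},$$
where $Q_{i,x}$ is the upper quadratic of $F_i$ at $x$. We have
$$\min_i\inf(F_i-B_i)\le\beta(x)\le\frac1n\sum_iF_i(x).\tag{9}$$
Suppose that all $B_i$ are $s'$-smooth with $s'<s$, and that all $F_i-B_i$ have the same jet $(x,\varphi,g)$. Then
$$Q_{i,x}(y)-B_i(y)\ge\varphi+\langle g,y-x\rangle+\frac{s-s'}2\|y-x\|^2\ge\varphi-\frac{\|g\|^2}{2(s-s')}.\tag{10}$$

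**Lemma 3.** *Take finitely many modules, indexed by $m$, on separate variables $x^m$. Suppose that the set $\mathcal E=\{x:\sum_m\beta^m(x^m)\ge-\Delta\}$ is nonempty. Then there are $s$-smooth functions $f_i$ whose mean is everywhere at least $-\Delta$, and which have the same jets as $\sum_mF_i^m$ on $\mathcal E$.*

*Proof.* Apply Lemma 1 to these jets. Their upper quadratics lie above $\sum_mB_i^m-\Delta$, so $f_i$ does too. Now average over $i$. ∎

On the separable sum, SpiderBoost runs on each module separately, with common batches. Replacing the sum by the $f_i$ does not change this run as long as it stays in $\mathcal E$.

### C.2 One Epoch in Continuous Time

A *plan* consists of a number $\delta>0$ and Lipschitz functions $a,\kappa,\chi$ on $[0,1]$ such that $a>0$, $\delta\le\chi\le1-\delta$, and $\kappa=1$ near $t=1$. Define
$$U^2=a^2+\kappa^2E,\qquad \dot E=\theta\chi U^2,\qquad E(0)=0,$$
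$$P=\int_0^1\Big(\kappa E-U^2+\frac s4(1-\delta-\chi)U^2\Big)dt,\qquad G=\int_0^1\big(a^2+(\kappa-1)^2E\big)dt.$$
Here $E$ represents the squared estimator error and $U$ the step length. The quantities $qP$ and $qG$ will be the change in the objective and the sum of squared gradient norms.

**Lemma 4.** *If $\theta>\Theta(\lambda)$, some plan has $P+\lambda G>0$.*

*Proof.* First allow $\delta=0$, $a\ge0$, and arbitrary bounded piecewise continuous controls. Solve $-\dot y=\theta\alpha(m)$ with $m=\max\{y,s/4\}$ and $y(1)=0$. By (2), $y(t)\to1-\lambda$ as $t\downarrow t_*:=1-\Theta(\lambda)/\theta>0$. We can therefore choose $0<t_0<t_*<t_1<1$ such that
$$y(t_1)e^{\theta(t_1-t_0)}>1-\lambda.$$
Use the following controls.

- On $[0,t_0]$, take $a=t_0^{-1/2}$, $\kappa=0$ and $\chi=1$. Then $E(t_0)=\theta$, and the contribution to $P+\lambda G$ is at least $-(1-\lambda)$.
- On $(t_0,t_1]$, take $a=0$ and $\kappa=\chi=1$. The contribution is zero, and $E(t_1)=\theta e^{\theta(t_1-t_0)}$.
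- On $(t_1,1]$, take $a=0$, $\kappa=(1-2\lambda)/(2A(m))$ and $\chi=\mathbf 1\{y>s/4\}$. Since $y\chi+\frac s4(1-\chi)=m$, equation (2) shows that the integrand of $P+\lambda G$ is $-\frac d{dt}(yE/\theta)$. The contribution is $y(t_1)E(t_1)/\theta$.

The total is positive. Approximate these controls boundedly and almost everywhere by plans with $\delta\to0$. The equation for $E$ is linear, so $P$ and $G$ converge. ∎

### C.3 Realizing a Plan

**Lemma 5.** *Fix a plan and numbers $P_0<P$ and $0<G_0<G$. There are constants $c,C_1>0$ such that, for large $q$ and $n\ge qb$, there is a module with $\beta\ge-C_1q$ everywhere and the following properties.*

1. *There are deterministic points $x_k$, $k\le0$, such that SpiderBoost started at $x_{-mq}$ follows them and reaches $x_0$ after $m$ epochs. At these points the mean objective is nonpositive. Both its squared gradient norm and $-\beta(x_k)/\sqrt q$ are at most $C_1(1-q^{-1/2})^{|k|}$.*
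2. *There is an event of probability $1-o(1)$, determined by the batches of the epoch starting at $x_0$, on which the gradients $g_k$ of the mean objective satisfy*
$$\min_{0\le k<q}\|g_k\|\ge c,\qquad\sum_{k=0}^{q-1}\|g_k\|^2\ge qG_0,$$
*and $\beta(x_k)\ge qP_0$ for all $k\ge q$.*

*Proof.* We use a small parameter $\mu>0$, fixed after the plan and before letting $q\to\infty$. Constants $c,C$ may depend on $\mu$, but those in $\mathcal O(\mu)$ do not. We assume that $\kappa=1$ on $[1-\mu,1]$.

**Step 1: good batches.** Pair the component indices. Assign to the two members of the $l$-th pair the vectors $\pi_i=\pm\mathbf e_l\in\mathbb R^n$, where $\mathbf e_l$ is a standard basis vector. An unpaired index receives $\pi_i=0$. For $1\le j<q$, put $z_j=b^{-1/2}\sum_{i\in S_j}\pi_i$.

In one batch, let $Y$ count the draws that hit the unpaired index or a pair already drawn. Then $|b\|z_j\|^2-b|\le4Y^2$ and $\mathbb P(Y\ge l)\le(2b^2/n)^l/l!$. Call $\omega=(S_1,\dots,S_{q-1})$ *good* if every batch has $Y\le q^{1/8}$. Since $b^2/n$ is bounded, this event has probability $1-o(1)$.

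The vectors $\sqrt b\,z_j$ are integral, so distinct values of $z_j$ have squared distance at least $1/b$. Any two values $z,z'$ from good batches therefore satisfy
$$\|z\|^2=1+o(1),\qquad\big|\|z\|^2-\|z'\|^2\big|+|\langle z,z-z'\rangle|\le Cq^{1/4}\|z-z'\|^2.\tag{11}$$

**Step 2: prescribed jets.** The space has one scalar coordinate and $q-1$ blocks, each a copy of $\mathbb R^2\otimes\mathbb R^n$. Put $a_k=a(k/q)$ for $0\le k\le q$. Extend this sequence to all integers by multiplying by $1-q^{-1/2}$ at each step away from that range. Let $\tau_k=\sum_{l<k}a_l$.

For $1\le j<q$, evaluate the plan at $j/q$ and set
$$\sigma_j=s\sqrt\chi\,U,\qquad r_j=\frac s4(1-\delta-\chi)U^2.$$
All sums over $j$ below are restricted to this range. For $j\le k\le q$, define vectors in $\mathbb R^2$ by
$$V_{k,j}=(1,0)+\min\Big\{1,\frac{k-j}{\mu q},\frac{q-k}{\mu q}\Big\}\big(\kappa(k/q)-1,\ \mu\big),\qquad H_{k,j}=\frac{\sigma_j}{\sqrt b}\big((1,0)-V_{k,j}\big).$$
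Set $H_{k,j}=0$ for other $k$, and let
$$X_{k,j}=\frac{\sigma_j}{\sqrt b}\sum_{j\le l<\min\{k,q\}}V_{l,j}.$$
For $k\in\mathbb Z$ and good $\omega$, define
$$x_k=\big(\tau_k,(X_{k,j}\otimes z_j)_j\big),\qquad g_k=\big(-a_k,(H_{k,j}\otimes z_j)_j\big),$$
$$\varphi_k=\sum_{l<k}\tfrac12\langle g_l+g_{l+1},x_{l+1}-x_l\rangle+\sum_{j\le k}r_j.\tag{12}$$
Let $\nu_{i,k}$ equal $-\sigma_j(1,0)\otimes\pi_i$ in each block $j\le k$, and zero elsewhere. We prescribe the jets
$$\big(x_k,\ \langle\nu_{i,k},x_k\rangle,\ \nu_{i,k}\big)\ \text{ for }B_i,\qquad\big(x_k,\ \varphi_k+\langle\nu_{i,k},x_k\rangle,\ g_k+\nu_{i,k}\big)\ \text{ for }F_i.$$

With these gradients, the estimator error at step $k\in[0,q)$ equals $-\sigma_jb^{-1/2}(1,0)\otimes z_j$ in each block $j\le k$. Outside this epoch the error is zero. Hence $v_k=x_k-x_{k+1}$, and SpiderBoost follows the prescribed points.

We record the bounds needed to verify (1). Call $t_{k,j}=(\min\{k,q\}-j)_+$ the *age* of block $j$ at step $k$. The functional $V\mapsto V^{(1)}+\mu^{-1}\max|\kappa-1|\,V^{(2)}$ is at least $1$ on every $V_{k,j}$, and $c\le\sigma_j\le C$. Consequently,
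$$|X_{k,j}|\ge c\,t_{k,j}q^{-1/2},\qquad|X_{k+1,j}-X_{k,j}|\le Cq^{-1/2},\qquad|H_{k+1,j}-H_{k,j}|\le Cq^{-3/2}.\tag{13}$$
The increments vanish unless $j\le k<q$. Write the contribution of block $j$ to the first sum in (12) as $\psi_{k,j}\|z_j\|^2$. Then (13) implies
$$|H_{k,j}|\le C|X_{k,j}|/q,\qquad|\psi_{k,j}|\le C|X_{k,j}|^2/q.\tag{14}$$

**Step 3: negligible terms.** Compare the jets at $(k,\omega)$ and $(k',\omega')$, where $k\ge k'$. Primes refer to the second jet. Let $D=\|x-x'\|$, let $T$ count the integers in $[k',k)\cap[0,q)$, and put $W=x_{k'}(\omega)-x_{k'}(\omega')$. The scalar coordinate gives $D\ge T\min a$. Also
$$\|W\|^2=\sum_j|X_j'|^2\|z_j-z_j'\|^2,\qquad\|W\|\le D+CT\le CD.$$

Since $|a_{l+1}-a_l|\le Cq^{-1/2}a_l$, equations (13) and (14) give $\|g-g'\|=o(1)D$. For the same reason, the scalar coordinate contributes at most $Cq^{-1/2}D^2$ to the absolute defect.

Consider the first sum in (12), together with the gradients $g,g'$. Dropping the index $j$, its defect in one block is
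$$\begin{aligned}&\big(\psi-\psi'-\tfrac12\langle H+H',X-X'\rangle\big)\|z\|^2+\big(\psi'-\tfrac12\langle H',X'\rangle\big)\big(\|z\|^2-\|z'\|^2\big)\\&\qquad+\tfrac12\big(\langle H',X\rangle-\langle H,X'\rangle\big)\langle z,z-z'\rangle.\end{aligned}$$
By (11), (13), (14) and Cauchy–Schwarz, the absolute values of these three terms sum over $j$ to at most $CT^2/q$, $Cq^{-3/4}\|W\|^2$ and $CT\|W\|/q$, respectively.

The defect of the jets of $B_i$ is $\frac12\langle\nu_{i,k}-\nu_{i,k'},x+x'\rangle$. It involves at most $T$ blocks. Each of them vanishes in $x'$ and has age at most $T$ in $x$, so the absolute defect is at most $CT^2/\sqrt q$.

Finally, $\|\nu_{i,k}-\nu_{i,k'}\|^2\le\sum_{k'<j\le k}\sigma_j^2\le CD^2$. For both families of jets, the left side of (1) with $L=s$ is thus at most
$$\sum_{k'<j\le k}\Big(r_j+\frac{\sigma_j^2}{4s}\Big)+o(1)D^2=\frac s4(1-\delta)\sum_{k'<j\le k}U(j/q)^2+o(1)D^2.\tag{15}$$

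**Step 4: the main term.** We claim that, for small $\mu$ and large $q$,
$$(1-\delta)\sum_{k'<j\le k}U(j/q)^2\le(1-\delta/2)D^2.\tag{16}$$
The sum has at most $T$ terms. The claim is therefore immediate if $T=0$ or $T\ge\max U^2/\min a^2$.

In the remaining cases $T$ is bounded. Put $Z=x_k(\omega)-x_{k'}(\omega)$, so that $D=\|Z+W\|$ and
$$\langle Z,W\rangle=\sum_j\langle X_j-X_j',X_j'\rangle\langle z_j,z_j-z_j'\rangle.$$
Blocks of age at least $\sqrt q$ at step $k'$ have $|X_j-X_j'|\le Cq^{-1/2}|X_j'|$. By (11), their total contribution has absolute value at most $Cq^{-1/4}\|W\|^2$. At most $\sqrt q$ other blocks have $X_j'\ne0$, and they contribute at most $Cq^{-1/4}\|W\|$ by Cauchy–Schwarz. Thus $D^2\ge\|Z\|^2-o(1)$.

Let $t=\max\{k',0\}/q$. The first coordinate of $V_{l,j}$ equals $\kappa(l/q)$ whenever $l-j\ge\mu q$. Moreover,
$$\sum_{j\le l}\sigma_j^2/b=E(l/q)+o(1)\qquad(0\le l\le q).\tag{17}$$
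Hence $\|Z\|^2\ge T^2(U(t)^2-\mathcal O(\mu))-o(1)$. The sum in (16) is at most $TU(t)^2+o(1)$, and $U\ge\min a>0$. This proves (16).

**Step 5: extension.** By (15) and (16), both families satisfy (1) with $L=s':=(1-\delta/8)s$ for large $q$. Use Lemma 1 to extend the jets of $B_i$ to $s'$-smooth functions. Choose opposite extensions for paired indices and zero for an unpaired index, so that $\sum_iB_i=0$.

Now extend the jets of $F_i$ with $L=s$. Since $|\varphi_k|\le Cq$ and $\|g_k\|\le C$, inequality (10) shows that all their upper quadratics lie above $B_i-C_1q$. Thus $F_i-B_i\ge-C_1q$, and (9) gives $\beta\ge-C_1q$.

On the prescribed points, (10) also gives $\beta(x_k)\ge\varphi_k-C\|g_k\|^2$. Property 1 follows by summing the geometric sequence $a_l^2$. For property 2, we have $\|g_k\|\ge\min a$ during the epoch. Equations (11) and (17) yield
$$\sum_{k=0}^{q-1}\|g_k\|^2=q\big(G+\mathcal O(\mu)+o(1)\big),\qquad\varphi_k=q\big(P+\mathcal O(\mu)+o(1)\big)\quad(k\ge q).$$
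In the second identity, steps outside the epoch contribute only $\mathcal O(\sqrt q)$. Taking $\mu$ small completes the proof. ∎

### C.4 Proof of Theorem 3

By Lemma 4, we can apply Lemma 5 with $P_0+\lambda G_0>0$. Take $M$ copies of the module, and start copy $m\in\{0,\dots,M-1\}$ at $x_{-mq}$. Copy $m$ then executes the plan during epoch $m$. The initial objective is nonpositive, and its gradient has bounded norm.

At any time, each completed good epoch contributes at least $qP_0$ to the sum of the floors. Each completed bad epoch contributes at least $-C_1q$, as does the current epoch. The copies that have not yet passed their point $x_0$ contribute at least $-\mathcal O(\sqrt q)$ in total.

(a) Set $\Delta=q(M\max\{0,-P_0\}+2C_1)$ and apply Lemma 3. Since $\lambda G_0>\max\{0,-P_0\}$, we can fix $M$, independently of $q$, so that $\lambda qMG_0>\Delta$. With probability $1-o(1)$, all $M$ epochs are good and the run stays in $\mathcal E$. For large $q$, therefore,
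$$\sum_{k<Mq}\mathbb E\|\nabla f(x_k)\|^2\ge(1-o(1))qMG_0\ge\Delta/\lambda.$$
The bound on the initial gradient follows from $\Delta\ge2C_1q$.

(b) Here $P_0>0$. Take $M=\lceil K/q\rceil$ and $\Delta=2C_1q$, and apply Lemma 3. Fix $\iota\in(0,1/4)$ with $(1-\iota)P_0-\iota C_1\ge P_0/2$.

Epochs are bad independently, each with probability $o(1)$. By the maximal inequality for averages of i.i.d. nonnegative variables, with probability at least $1-o(1)/\iota$, every initial segment of epochs has a bad fraction of at most $\iota$. This estimate is uniform in $M$.

On this event the run stays in $\mathcal E$, and (9) gives $f(x_{mq})\ge mqP_0/2-\mathcal O(\sqrt q)$ for $m\le M$. At least half of the first $K$ iterates lie in good epochs, where $\|\nabla f(x_k)\|\ge c$. Since $L\Delta/q=2sC_1$, both assertions follow. ∎

## D Analysis of the Tail (Proof of Theorem 5)

Again take $\eta=1$ and $L=s$. We use a one-dimensional module. Let $a=5/\sqrt{sq}$. Define $F$ by $F(-2/s)=0$ and the following continuous derivative:

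- $F'$ is zero up to $-2/s$, and decreases with slope $-s/2$ to $F'(0)=-1$.
- It then increases with slope $s/2$ until it equals $a$, and remains equal to $a$ up to the point $qa/2$.
- It then decreases with slope $-s/2$ to zero, and remains zero.

We have $\inf F=-2/s$. For large $q$, the final flat region contains $[qa,\infty)$, and its height is $qa^2/2-2/s-o(1)\ge8/s$.

Give paired indices the signs $\pi_i=\pm1$, and an unpaired index the sign $0$. Define $B_i$ by $B_i(0)=0$ and
$$B_i'(x)=\pi_i\,\frac s2\min\{1,\max\{x,0\}\},$$
and put $F_i=F+B_i$. These functions form a module. By (9) and (10),
$$\beta(x)\ge\max\{-2/s,\ F(x)-F'(x)^2/s\}.$$

For $k\le0$, the points $x_k=\frac2s((1+s/2)^k-1)$ form a noise-free trajectory, with $\beta(x_k)\ge-\frac2s(1+s/2)^{2k}$. In the epoch starting at $x_0=0$, the next point is $x_1=1$. The first batch creates the error
$$e=\frac s{2b}\sum_{i\in S_1}\pi_i.$$
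Call the epoch *adverse* if $e\le-2a$. The signs are bounded and have variance at least $2/3$, and $a\sqrt b$ converges. By the Berry–Esseen theorem, an epoch is adverse with probability at least some $p=p(s,\rho)>0$.

In an adverse epoch, every remaining step moves right by at least $a$. No further error arises, because each $B_i'$ is constant on $[1,\infty)$. The epoch therefore ends in the flat region, where the iterate then stays, with $\beta\ge8/s$.

Take $M=\lceil\log_2(128t)\rceil$ copies. Rescale copy $m\in\{0,\dots,M-1\}$ so that its values are multiplied by $2^m$, and start it at $2^{m/2}x_{-mq}$. Suppose that all $M$ epochs are adverse. During epoch $m<M$, copies $m+2,m+3,\dots$ have total floor at least $-2^m/s$ for large $q$. The sum of all the floors is then at least
$$\frac{8(2^m-1)-2\cdot2^m-2\cdot2^{m+1}-2^m}{s}=\frac{2^m-8}s.$$
After all $M$ epochs, it is at least $(2^M-8)/s$.

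Normalize $\Delta=16/s$, and write $N=L\Delta\epsilon^{-2}=16\epsilon^{-2}\ge128q$. Add one coordinate $y$, started at $0$, on which every component equals $-2\epsilon y$ and $B_i=0$. This coordinate keeps the gradient norm at least $2\epsilon$. Its floor at step $k$ is at least $-64k/N-1/s$.

During epoch $m<M$, we have $64k/N\le(m+1)/2\le2^m/s$. At later steps $k\le tN$, we have $64k/N\le64t\le2^M/s$. The total floor thus stays at least $-9/s>-\Delta$ for all $k\le tN$.

The initial objective is nonpositive, so Lemma 3 gives an instance satisfying Assumption 1 on which these runs are unchanged. Since $M\le9\log_2t$ for $t\ge2$, they have probability at least $p^M\ge t^{-\gamma}$, where $\gamma=9\log_2(1/p)$. ∎
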